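# Rate-Optimal Model Averaging for Generalized Linear Models with Many Covariates Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Liu (2017) proved that an average of generalized linear models fitted to incomplete data is asymptotically optimal in Kullback–Leibler loss. They fix the number $K$ of covariates and the number $S$ of models, take the number $n_1$ of complete cases proportional to the sample size $n$, and require the smallest attainable loss $KL_{\min}$ to grow faster than $\sqrt n$. For the same candidate estimators, with bounded predictors, we give a convex weight criterion whose loss exceeds $KL_{\min}$ by $O_p(S+H\,KL_{\min})$. Here $H$ is a leverage, of order $K/n_1$ in balanced designs. With sub-Gaussian covariates, asymptotic optimality follows once $KL_{\min}/S\to\infty$ and $(K+\log n)\log n=o(n_1)$. In logistic regression, no weight rule can improve either term of the bound. We also show that the original penalized criterion can fail under these weaker conditions.

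**Key Words:** Missing covariates, generalized linear models, model averaging, oracle inequality, diverging dimension.

## 1 Introduction

This paper asks how closely data-driven weights can approach the best average of generalized linear models (GLMs) when some covariate values are missing.

Covariates are missing completely at random (MCAR) if the pattern of missing entries is independent of the data; see Little (1992). A complete-case (CC) fit keeps every covariate but loses observations. A fit to one group of covariates keeps more observations but is biased. Zhang (2013) averaged such fits in linear regression. Zheng and Liu (2017) did so for GLMs, using the Kullback–Leibler (KL) criterion of Zhang, Yu, Zou and Liang (2016).

The theorem of Zheng and Liu says that the loss of the estimated average, divided by the loss of the best average, tends to one. It assumes that $K$ and $S$ are fixed and that $\xi_n/\sqrt n\to\infty$, where $\xi_n$ is the smallest loss of an average of pseudo-true models. It also needs root-$n$ consistency, which they obtain by keeping $n_1/n$ away from zero. Under these assumptions, estimation error is negligible beside bias.

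Yuan, Wu and Fang (2022) use other candidates and evaluate the loss on the complete cases. They keep the analogous condition $\xi_n/\sqrt{n_1}\to\infty$ and leave diverging dimensions open. For complete data, Ando and Li (2017) and Yu, Zhang and Liang (2024) allow diverging dimensions under growth conditions on the minimal loss. Wan, Fang and Jiang (2025) and Yu, Li and Zhang (2026) treat sparse penalized candidates.

The closest results in form come from aggregation theory. Rigollet (2012) obtains a KL remainder of order $S$ for deterministic candidates. Following Bellec (2018), Peng (2026) obtains a remainder of order $S$ for affine estimators, under squared loss and i.i.d. sub-Gaussian errors. Neither result covers nonlinear maximum likelihood estimators computed from the same data as the weights.

For these estimators we prove
$$KL(\hat w)\le(1+CH)\inf_w KL(w)+CS .$$
The additive term is free of $K$, $n$ and $n_1$. For fixed $S$, optimality thus needs only that the best loss diverges, however slowly, and $K$ may be almost as large as $n_1$. The factor $1+CH$ is absent from the two aggregation results above. We show that it is unavoidable here.

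Sections 2 and 3 define the estimators and the weights. Section 4 states the oracle inequality. Section 5 uses Poisson and logistic examples to show that it is sharp, and Section 6 concludes. All proofs are in the appendix.

## 2 Model framework and candidate estimators

Let $F_\theta$ be a nondegenerate exponential family with density
$$\exp\left\{\frac{y\theta-b(\theta)}{\phi}+c(y,\phi)\right\},\tag{1}$$
where $\phi$ is known. The responses $y_i\sim F_{\theta_{0i}}$, $i\le n$, are independent. The vector $\theta_0$ need not be linear in the covariates. We condition on the covariates and on the missing pattern, which under MCAR leaves this model unchanged. Put $\mu=b'(\theta_0)$, $\epsilon=y-\mu$ and $B(\theta)=\sum_i b(\theta_i)$. Scalar functions act on vectors coordinatewise.

Let $\tilde X$ be the $n\times K$ covariate matrix with zeros in place of missing entries. Let $I$ be the set of complete cases, and $n_1=|I|$. There are $S$ candidates.

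* Model 1 is the CC model. It uses all columns and the rows in $I$.
* Each model $s\ge2$ uses a nonempty set of columns of $\tilde X$, and all rows.

Zheng and Liu group together the columns that are missing on the same rows. They fit one "sufficient-sample-information" (SSI) model to each group, on the rows where it is observed. Since a row of zeros does not affect a fit, SSI models are of the second kind. We also allow other column sets, which may overlap.

**Example.** If
$$\tilde X=\begin{pmatrix}U_1&V_1&W_1\\U_2&0&W_2\\U_3&V_3&0\end{pmatrix},$$
with the zero blocks missing, the CC model uses the first block row and each SSI model uses one block column. Thus $S=4$.

Let $\tilde x_{is}\in\mathbb R^{k_s}$ be the part of row $i$ of $\tilde X$ in the columns of model $s$. Let $X_s$ be the $n\times k_s$ matrix with these rows, except that the rows of $X_1$ outside $I$ are set to zero. We assume that $X_1$ has rank $K$. For a response vector $y'\in\mathbb R^n$, define
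$$\hat\beta_s(y')=\operatorname*{argmin}_\beta\{B(X_s\beta)-y'^TX_s\beta\},\qquad \hat\theta_{si}(y')=\tilde x_{is}^T\hat\beta_s(y').$$
The maximum likelihood predictor is $\hat\theta_s=\hat\theta_s(y)$. The pseudo-true predictor is $\theta_s^*=\hat\theta_s(\mu)$.

For any vectors or matrices $a_1,\dots,a_S$ and any $u\in\mathbb R^S$, write $a(u)=\sum_su_sa_s$. With $\mathscr W=\{w\in[0,1]^S:\sum_sw_s=1\}$, the averaging estimator is $\hat\theta(w)$, $w\in\mathscr W$. Its loss is
$$KL(w)=2\phi^{-1}\left[B\{\hat\theta(w)\}-B(\theta_0)-\mu^T\{\hat\theta(w)-\theta_0\}\right].\tag{2}$$
Put $KL_{\min}=\inf_{\mathscr W}KL(w)$. Let $KL^*(w)$ be (2) with $\theta^*(w)$ in place of $\hat\theta(w)$, and put $\xi_n=\inf_{\mathscr W}KL^*(w)$.

The design enters through the leverages
$$h_s=\max_{i\le n}\tilde x_{is}^T(X_s^TX_s)^{-1}\tilde x_{is},\qquad H=\sum_{s=1}^Sh_s .$$
Because $\tilde X^T\tilde X\succeq X_1^TX_1$, the leverages of $\tilde X$, and hence all the $h_s$, are at most $h_1$. The SSI groups partition the columns, so for those candidates $H\asymp K/n_1$ whenever $h_s=O(k_s/n_1)$ uniformly in $s$.

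## 3 Weight Choice

Zheng and Liu choose $\tilde w\in\mathscr W$ to minimize
$$\mathscr G(w)=2\phi^{-1}\left[B\{\hat\theta(w)\}-y^T\hat\theta(w)\right]+\lambda_n\sum_sw_sk_s,\qquad\lambda_n\ge0.\tag{3}$$
The penalty is meant to offset the dependence of $\hat\theta_{si}$ on $y_i$. For a misspecified model it can be wrong by an amount of order $k_s$. We remove the dependence instead.

Let $\nu$ be $F_0$ conditioned on a bounded set of positive probability. Write $y^{i\to t}$ for $y$ with its $i$th entry replaced by $t$, and put
$$\check\theta_{si}=\int\hat\theta_{si}(y^{i\to t})\,\nu(dt).$$
For logistic and Poisson regression, take the set $\{0\}$. Then $\check\theta_{si}$ is the prediction for case $i$ after refitting with $y_i$ set to zero. Our weight vector is any
$$\hat w\in\operatorname*{argmin}_{w\in\mathscr W}\left[B\{\check\theta(w)\}-y^T\check\theta(w)\right].\tag{4}$$
This is a convex problem with no penalty parameter. The final estimator $\hat\theta(\hat w)$ averages the original fits.

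Criterion (4) is a relative of jackknife averaging (Hansen and Racine, 2012; Ando and Li, 2017). Overwriting a coordinate before predicting it is known in image denoising (Batson and Royer, 2019). What matters below is that all candidates receive the same replacement, so that their perturbations largely cancel when two similar averages are compared.

## 4 Asymptotic Optimality

Given an interval $\Theta$, let $\mathcal E$ be the observable event that the fits $\hat\theta_s(y)$ and $\hat\theta_s(y^{i\to t})$ exist and lie in $\Theta^n$, for all $s$, all $i$ and all $t$ in the support of $\nu$. We use three conditions.

**Condition (C.1).** Zero and all the $\theta_{0i}$ belong to a compact interval $\Theta$ in the interior of the natural parameter space.

**Condition (C.2).** $H\to0$ and $\Pr(\mathcal E)\to1$.

**Condition (C.3).** $KL_{\min}/S\to\infty$ in probability.

Under (C.1), compactness gives a number $\kappa\ge2$ such that $\nu$ is supported in $[-\kappa,\kappa]$, $\kappa^{-1}\le\phi\le\kappa$, and, for all $\theta\in\Theta$,
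$$\kappa^{-1}\le b''(\theta)\le\kappa,\qquad|b'''(\theta)|\le\kappa,\qquad\int e^{|t|/\kappa}F_\theta(dt)\le2,\qquad\nu\le\kappa F_\theta.\tag{5}$$
In limit statements, the family, $\Theta$ and $\nu$ are fixed. Everything else may depend on $n$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Assume (C.1), let $0<\delta<1$, and put $C=(\kappa/\delta)^{c_0}$. If $CH\le1$, then with probability at least $\Pr(\mathcal E)-\delta$,*
$$KL(\hat w)\le(1+CH)\,KL_{\min}+CS.\tag{6}$$
*In particular, under (C.1)–(C.3),*
$$\frac{KL(\hat w)}{KL_{\min}}=1+O_p\!\left(H+\frac S{KL_{\min}}\right)\to1\quad\text{in probability}.$$

The theorem places no lower bound on $n_1/n$ and allows correctly specified candidates. Bounded predictors are not among the assumptions of Zheng and Liu, although bounded covariates and coefficients produce them. Inequality (6) also applies to growing intervals. For logistic regression with $\Theta=[-M,M]$ one can take $\kappa=4e^M$, so predictors of size $\sqrt{\log n}$ cost only a factor $n^{o(1)}$.

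The next result gives primitive conditions for (C.2) and (C.3).

**Proposition 1.** *Assume (C.1), and let $\Theta_0$ be a fixed compact interval in the interior of $\Theta$.*

*(a) Fixed design. If every $\theta_s^*$ lies in $\Theta_0^n$, $h_1\log n\to0$ and $\sum_sh_s^2k_s\to0$, then $\Pr(\mathcal E)\to1$.*

*(b) Random design. Use the CC and SSI candidates. Let the complete rows $(x_i,\theta_{0i},y_i)$ be i.i.d. and independent of the missing pattern, on which we condition. Suppose that the sub-Gaussian norm of the vector $x_i$ and the norm of $(Ex_ix_i^T)^{-1}$ are bounded. Let $x_{is}$ be the subvector of $x_i$ for model $s$. Suppose that $Ex_{is}\{y_i-b'(x_{is}^T\beta)\}=0$ has a solution $\beta_s^\circ$ with $\tilde x_{is}^T\beta_s^\circ\in\Theta_0$ almost surely, for all $i,s$. If*
$$(K+\log n)\log n=o(n_1),$$
*then (C.2) holds in probability.*

*(c) Suppose that (C.2) holds and every $\theta_s^*$ lies in $\Theta^n$. Let $\gamma=\max_{\beta\ne0}\|\tilde X\beta\|^2/\|X_1\beta\|^2$. Then (C.3) holds if*
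$$\frac1S\inf_{w\in\mathscr W}\Big\{\gamma^{-1}KL^*(w)+\sum_sw_s^2k_s\Big\}\to\infty .$$

When $S$ and $\gamma$ are bounded, part (c) replaces $\xi_n/\sqrt n\to\infty$ by $\xi_n\to\infty$. It also covers cases with $\xi_n=0$ and diverging dimensions.

In low dimensions, the original weights admit a similar improvement. The proof is a short adaptation of Rigollet's (2012) argument.

**Proposition 2.** *If (C.1) holds and $\Pr(\mathcal E)\to1$, then $KL(\tilde w)=KL_{\min}+O_p\{(1+\lambda_n)K\}$.*

Hence, for bounded $\lambda_n$, criterion (3) is optimal when $KL_{\min}/K\to\infty$. Theorem 1 replaces $K$ by $S$.

## 5 Poisson and Logistic Examples

All examples use the CC and SSI candidates. The first shows that the change of criterion is needed.

**Theorem 2.** *For every bounded sequence $\lambda_n$ there is a sequence of Poisson regressions with $S=3$ that satisfies (C.1)–(C.3) and has $KL(\tilde w)/KL_{\min}\to\infty$ in probability.*

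The next examples apply to every weight rule, meaning any function $\bar w$ of the data with values in $\mathscr W$.

**Theorem 3.** *For logistic regression with $\Theta=[-2,2]$, there is an absolute constant $c>0$ such that the following hold.*

*(a) Fix integers $S\ge3$ and $T\ge1$. There is a sequence of designs with $S$ candidates such that, for every rule $\bar w$, some sequence of true parameters satisfies (C.1), (C.2) and*
$$\liminf\Pr\{TS\le KL_{\min}\le4TS,\ \ KL(\bar w)\ge KL_{\min}+cS\}\ge1/14 .$$

*(b) Let $S=3$ and $\log n\le K\le cn$. There is a sequence of designs with $H\asymp K/n$ such that, for every rule $\bar w$, some sequence of true parameters satisfies (C.1), (C.3) and*
$$\liminf\Pr\{KL(\bar w)\ge(1+cK/n)KL_{\min}\}\ge1/2 .$$
*If $K\log n=o(n)$, these examples also satisfy (C.2).*

Thus each remainder term in (6) has the right order. By (a), no fixed lower bound on $KL_{\min}/S$ can replace (C.3). By (b), no rule is asymptotically optimal in general when $K/n$ tends to a small positive constant.

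## 6 Concluding Remarks

With bounded predictors, estimating the weights has a relative cost of order at most $H+S/KL_{\min}$, and neither term can be reduced in general.

Three questions remain. The dimension condition in Proposition 1(b) differs by a logarithm from the obstruction in Theorem 3(b). The examples in Theorem 3(a) have $n$ large relative to $S$, so a smaller additive term may be possible for very large candidate sets. Finally, (4) requires a refit for each case and model, and we have not studied cheaper approximations.

## 7 Appendix

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for coordinate vectors, and $\operatorname{dg}M$ for the diagonal part of $M$. The notation $U\lesssim V$ means $U\le(\kappa/\delta)^{c}V$ with an absolute exponent $c$. By (5), $\kappa^{-2}\le\operatorname{var}(y_i)\le\kappa^2$ and $Ey_i^4\lesssim1$. In proving Theorem 1 we discard a bounded number of events of probability at most $\delta$, and then rescale $\delta$.

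Redefine $b$ outside $\Theta$ as the $C^2$ extension with $b''$ constant on each side. Then $\kappa^{-1}\le b''\le\kappa$ and $b''$ is $\kappa$-Lipschitz on $\mathbb R$, so all fits exist. A fit with predictors in $\Theta$ solves the score equations for both versions of $b$. Hence $\mathcal E$ is the same event for both versions, and on $\mathcal E$ the fits, weights and losses agree. We use the extension except in the proof of Theorem 3(b).

### Two lemmas

Fix a model and omit its index. Let $P$ project onto the column space $V$ of $X$, and put $p_i=P_{ii}$. Then $p_i\le h$, $\sum_ip_i=k$, and $v_i^2\le h\|v\|^2$ for $v\in V$.

Let $f(y')=X\hat\beta(y')$. The score equation $P[y'-b'\{f(y')\}]=0$ and strong convexity give
$$\|f(y')-\theta\|\le\kappa\|P\{y'-b'(\theta)\}\|\qquad(\theta\in V).\tag{A.1}$$
In particular, $\|f(y')-f(y'')\|\le\kappa\|P(y'-y'')\|$.

With $D(y')=\operatorname{diag}[b''\{f(y')\}]$, the Jacobian of $f$ is $J=X(X^TDX)^{-1}X^T$. It satisfies $\kappa^{-1}P\preceq J\preceq\kappa P$ and
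$$J(y')-J(y'')=J(y')\{D(y'')-D(y')\}J(y'').$$
Since $\|\Lambda P\|_F^2\le h\|\Lambda\|_F^2$ for diagonal $\Lambda$, it follows that
$$\|J(y')-J(y'')\|_F\lesssim\sqrt h\,\|P(y'-y'')\|.\tag{A.2}$$

Put $A=J(\mu)$ and $r=f(y)-f(\mu)-A\epsilon\in V$. Let $E_i$ integrate $y_i$ against its true law, and let $N_i$ integrate it against $\nu$. Define $q$ by $q_i=N_ir_i$.

**Lemma 1.** $E\|r\|^2\lesssim hk$, $\ E\|r-q\|^2\lesssim h^2k$, *and* $\ E(\epsilon^Tq)^2\lesssim hk$.

*Proof.* Apply (A.1) with $\theta=f(\mu)+A\epsilon$. Since $PD(\mu)A=P$,
$$P\{y-b'(\theta)\}=P[b'\{f(\mu)\}+D(\mu)A\epsilon-b'(\theta)].$$
Taylor's theorem now gives
$$E\|r\|^2\lesssim\sum_iE(A\epsilon)_i^4\lesssim\sum_ip_i^2\le hk.$$

Next, let $y^j=y-\epsilon_je_j$ and $a_j=\|\{J(y^j)-A\}e_j\|$. Both are independent of $y_j$. Integrating the Jacobian from $y^j$ to $y$ and using (A.2),
$$\|r(y)-r(y^j)\|\lesssim|\epsilon_j|a_j+\sqrt{hp_j}\,\epsilon_j^2,\qquad a_j\lesssim\|\{J(y)-A\}e_j\|+\sqrt{hp_j}\,|\epsilon_j|.$$
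Conditional expectation is the best $L^2$ approximation, so
$$\sum_jE\|r-E_jr\|^2\lesssim E\|J(y)-A\|_F^2+hk\lesssim hE\|P\epsilon\|^2+hk\lesssim hk.\tag{A.3}$$

The last inequality of (5) gives $E(N_iU)^2\le\kappa EU^2$ for every function $U$ of $y$. Also, $r_i-q_i=(1-N_i)(r_i-E_ir_i)$ and $r-E_ir\in V$. Hence $E(r_i-q_i)^2\lesssim hE\|r-E_ir\|^2$, and (A.3) proves the second claim.

For the third claim we use a product-space analogue of the second-order Stein identity (see Bellec and Zhang, 2021). Since $q_i$ is free of $y_i$, for $i\ne j$,
$$E(\epsilon_iq_i\epsilon_jq_j)=E\{\epsilon_i(q_i-E_jq_i)\,\epsilon_j(q_j-E_iq_j)\}.$$
Indeed, each subtracted term vanishes on integrating $y_i$ or $y_j$. Moreover, $q_i-E_jq_i=N_i(r_i-E_jr_i)$ is independent of $\epsilon_i$. Bounding each product by the mean of the two squares gives
$$E(\epsilon^Tq)^2\lesssim E\|r\|^2+\sum_jE\|r-E_jr\|^2\lesssim hk.\qquad\square$$

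Let $m$ be the mean of $\nu$, and put $z=y-m\mathbf1$.

**Lemma 2.** *Let $d_s=a_s+M_s\epsilon$, $s\le S$, where the vectors $a_s$ and the square matrices $M_s$ are deterministic and $\|M_s\|\le\kappa$. With probability at least $1-\delta$, for all $\|u\|_1\le2$,*
$$\|a(u)\|+\|M(u)\|_F\lesssim\|d(u)\|+\sqrt S,$$
$$\big|\epsilon^T[d(u)-\{\operatorname{dg}M(u)\}z]\big|\lesssim\sqrt S\,\|d(u)\|+S.$$

*Proof. Step 1: one matrix.* We use Corollary 2.4 of Rudelson and Vershynin (2013). It states that if $\xi$ has independent coordinates with mean zero, variance one and sub-Gaussian norm at most $R$, then for every matrix $G$ and vector $g$,
$$\Pr(\|G\xi-g\|<\|G\|_F/2)\le2\exp\{-c\|G\|_F^2/(R^4\|G\|^2)\},$$
where $c>0$ is absolute.

The moment bounds give $T\lesssim1$ such that, for every $i$, $\Pr(|\epsilon_i|\le T)\ge1/2$ and $\operatorname{var}(\epsilon_i\mid|\epsilon_i|\le T)\ge\operatorname{var}(\epsilon_i)/2$. Let $\|M\|\le4\kappa$. By Hoeffding's inequality, the columns of $M$ indexed by $\{i:|\epsilon_i|\le T\}$ carry at least a quarter of $\|M\|_F^2$, except with probability $\exp\{-\|M\|_F^2/(128\kappa^2)\}$.

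Condition on this index set and on the coordinates outside it. Standardize the remaining coordinates and apply the cited bound. For some $c_1\in(0,1]$ with $c_1^{-1}\lesssim1$, we obtain
$$\Pr(\|M\epsilon\|^2<c_1\|M\|_F^2)\le3\exp(-c_1\|M\|_F^2),$$
and therefore
$$E\exp(c_1\|M\|_F^2-\|M\epsilon\|^2)\le4.\tag{A.4}$$

*Step 2: uniformity.* We use a smoothing argument of PAC-Bayesian type; compare Oliveira (2016). Let $U$ be uniform on the symmetric convex body
$$\mathcal B=\{u:\|u\|_1\le2,\ \|M(u)\|_F\le\rho\},$$
and consider the quadratic form $\Psi(u)=c_1\|M(u)\|_F^2-\|M(u)\epsilon\|^2$. By (A.4) and Markov's inequality, with probability at least $1-\delta$,
$$E_Ue^{\Psi(2U)}\le8/\delta,\qquad E_U\|M(U)\epsilon\|^2\le2\kappa^2\rho^2/\delta.$$
For $u\in\mathcal B$ and $0<\alpha\le1$, we have $u+\alpha\mathcal B\subset2\mathcal B$. Jensen's inequality and comparison of volumes give
$$\Psi(u)+\alpha^2E_U\Psi(U)=E_U\Psi(u+\alpha U)\le S\log(2/\alpha)+\log(8/\delta).$$
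Take $\alpha^2=c_1\delta/(8\kappa^2)$, and choose $\rho$ so that the right side equals $c_1\rho^2/4$. Then $\rho^2\lesssim S$, and $\Psi\le c_1\rho^2/2$ on $\mathcal B$.

Thus $\|M(u)\epsilon\|^2\ge c_1\|M(u)\|_F^2/2$ when $u\in\mathcal B$ and $\|M(u)\|_F=\rho$. By scaling, the same holds when $\|u\|_1\le2$ and $\|M(u)\|_F\ge\rho$. Hence
$$\|M(u)\|_F^2\lesssim\|M(u)\epsilon\|^2+S\qquad(\|u\|_1\le2).$$

*Step 3: the first claim.* Let $\Pi$ project onto the span of the $a_s$. Apply Step 2 to the matrices $(1-\Pi)M_s$. Since $(1-\Pi)M(u)\epsilon=(1-\Pi)d(u)$ and $\|\Pi M(u)\|_F^2\le4\kappa^2S$, this gives the bound on $\|M(u)\|_F$.

Each quadratic form $\|\Pi M_s\epsilon\|^2$ has mean $\lesssim S$ and variance $\lesssim\|M_s^T\Pi M_s\|_F^2\lesssim S$. Chebyshev's inequality and a union bound give $\max_s\|\Pi M_s\epsilon\|^2\lesssim S$ outside an event of probability $\delta$. The identity $a(u)=\Pi d(u)-\Pi M(u)\epsilon$ then bounds $\|a(u)\|$.

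*Step 4: the second claim.* The expression to be bounded is
$$\epsilon^Ta(u)+\sum_{i\ne j}M_{ij}(u)\epsilon_i\epsilon_j+\sum_iM_{ii}(u)(m-\mu_i)\epsilon_i.$$
It is linear in the pair $(a(u),M(u))$, and its second moment is $\lesssim\|a(u)\|^2+\|M(u)\|_F^2$. These pairs span a space of dimension at most $S$. Expand in an orthonormal basis of that space. By the Cauchy–Schwarz and Markov inequalities, the expression is $\lesssim\sqrt S\{\|a(u)\|+\|M(u)\|_F\}$ in absolute value for all $u$, outside an event of probability $\delta$. Apply the first claim and rescale $\delta$. $\square$

### Proof of Theorem 1

Restore the model index. Write $\hat\theta_s=f_s(y)+v_s$, where $v_s=0$ for $s\ge2$. The vector $v_1$ holds the CC predictions outside $I$. It vanishes on $I$ and depends only on $y_I$. With $d_s=f_s(\mu)+v_s-\theta_0+A_s\epsilon$, we have
$$\hat\theta_s-\theta_0=d_s+r_s,\qquad\check\theta_s-\theta_0=d_s-(\operatorname{dg}A_s)z+q_s.\tag{A.5}$$
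Put $\Delta_s=\hat\theta_s-\check\theta_s$ and $|u|_k^2=\sum_su_s^2k_s$. Outside the discarded events, the bounds in Steps 1–3 hold simultaneously for all $\|u\|_1\le2$.

*Step 1: affine terms.* Apply Lemma 2 to the $d_s$ with their entries outside $I$ set to zero. Apply it again, conditionally on $y_I$, to their entries in $I^c$, with noise $\epsilon_{I^c}$ and matrices $(A_s)_{I^cI^c}$. In this second application $v_1$ is deterministic.

The matrix $A(u)$ is symmetric, so $\|A(u)\|_F^2\le2\|A(u)_{I\cdot}\|_F^2+\|A(u)_{I^cI^c}\|_F^2$. Adding the two sets of bounds gives
$$\|A(u)\|_F\lesssim\|d(u)\|+\sqrt S,\qquad\big|\epsilon^T[d(u)-\{\operatorname{dg}A(u)\}z]\big|\lesssim\sqrt S\,\|d(u)\|+S.\tag{A.6}$$

*Step 2: remainders.* The Cauchy–Schwarz inequality gives $\|r(u)\|^2\le|u|_k^2\sum_s\|r_s\|^2/k_s$, and similarly for the other two quantities in Lemma 1. By Markov's inequality,
$$\|r(u)\|+|\epsilon^Tq(u)|\lesssim\sqrt H\,|u|_k,\qquad\|r(u)-q(u)\|\lesssim H|u|_k.\tag{A.7}$$

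*Step 3: the effect of replacement.* If $i\in I$, the vector $A(u)e_i$, with its entries outside $I$ set to zero, lies in the column space of $X_1$. If $i\notin I$, then $A_1e_i=0$, so $A(u)e_i$ lies in the column space of $\tilde X$. In both cases $A_{ii}(u)^2\le h_1\|A(u)e_i\|^2$. Hence
$$\sum_iA_{ii}(u)^2Ez_i^2\lesssim H\|A(u)\|_F^2.$$
The difference between $\|\{\operatorname{dg}A(u)\}z\|^2$ and this sum is $u^TWu$, where
$$W_{st}=\sum_iA_{s,ii}A_{t,ii}(z_i^2-Ez_i^2).$$
With $\omega_s=1+Hk_s$,
$$E\sum_{s,t}\frac{W_{st}^2}{\omega_s\omega_t}\lesssim\sum_i\Big(\sum_s\frac{A_{s,ii}^2}{\omega_s}\Big)^2\lesssim\Big(\sum_sh_s^2\Big)\sum_s\frac{h_sk_s}{Hk_s}\le H^2.$$
The Markov and Cauchy–Schwarz inequalities give $|u^TWu|\lesssim H\sum_s\omega_su_s^2$. Together with (A.5) and (A.7), this yields
$$\|\Delta(u)\|^2\lesssim H\{\|A(u)\|_F^2+1+H|u|_k^2\}.\tag{A.8}$$

*Step 4: the loss controls the weights.* Let $L=\phi KL/2$. It lies between $(2\kappa)^{-1}$ and $\kappa/2$ times $\|\hat\theta(w)-\theta_0\|^2$. The $A_s$ are positive semidefinite, so $\operatorname{tr}(A_sA_t)\ge0$. Therefore $|w|_k^2\le\kappa^2\|A(w)\|_F^2$ for $w\in\mathscr W$. By (A.5)–(A.7),
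$$\|A(w)\|_F^2\lesssim L(w)+S+H|w|_k^2.$$
If $c_0$ is large enough, the assumption $CH\le1$ lets us absorb the last term. Thus
$$|w|_k^2+\|A(w)\|_F^2\lesssim L(w)+S\qquad(w\in\mathscr W).\tag{A.9}$$

*Step 5: comparison with the best weights.* Let $w^o$ minimize $L$ on $\mathscr W$, and put
$$u=\hat w-w^o,\qquad t=\|\hat\theta(u)\|,\qquad Q=L(\hat w)+S,\qquad\tau^2=S+HQ.$$
By (A.9), $|u|_k^2\lesssim Q$. Since $\sum_su_s=0$, we have $\hat\theta(u)=d(u)+r(u)$. Inequalities (A.6)–(A.9) therefore give
$$\|d(u)\|+\|A(u)\|_F\lesssim t+\tau,\qquad\|\Delta(u)\|\lesssim\sqrt H(t+\tau),\qquad\|\Delta(\hat w)\|\lesssim\tau.$$
Using also (A.5) and $\tau\ge1$,
$$\|\check\theta(u)\|\lesssim t+\tau,\qquad|\epsilon^T\check\theta(u)|\lesssim\tau(t+\tau).$$

As in the aggregation literature, we keep the quadratic term supplied by strong convexity:
$$L(\hat w)-L(w^o)+\frac{t^2}{2\kappa}\le[b'\{\hat\theta(\hat w)\}-\mu]^T\hat\theta(u).\tag{A.10}$$
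The first-order condition for (4) gives $[b'\{\check\theta(\hat w)\}-y]^T\check\theta(u)\le0$. Subtracting this quantity, we bound the right side of (A.10) by
$$[b'\{\hat\theta(\hat w)\}-\mu]^T\Delta(u)+[b'\{\hat\theta(\hat w)\}-b'\{\check\theta(\hat w)\}]^T\check\theta(u)+\epsilon^T\check\theta(u).$$
The two vectors in square brackets have norms $\lesssim\sqrt Q$ and $\lesssim\tau$. Hence each of the three terms is $\lesssim\tau(t+\tau)$. Absorbing the multiple of $\tau t$ into $t^2/(2\kappa)$ and a multiple of $\tau^2$, we get
$$L(\hat w)-L(w^o)\lesssim\tau^2=S+H\{L(\hat w)+S\}.$$
Since $CH\le1$, this rearranges to (6) for large enough $c_0$. The limit statement follows because $\delta$ is arbitrary. $\square$

### Proof of Proposition 1

We have $\hat\theta_{si}(y')=\ell_{si}^Tf_s(y')$, where $\ell_{si}=X_s(X_s^TX_s)^{-1}\tilde x_{is}$ and $\|\ell_{si}\|^2\le h_s$. By (A.1), replacing $y_j$ by $t$ changes each predictor by at most $\kappa h_1|y_j-t|$. Also $\max_j|y_j|=O_p(\log n)$. So when $h_1\log n\to0$, to prove $\Pr(\mathcal E)\to1$ it suffices to show that the $\hat\theta_{si}$ are uniformly within $o_p(1)$ of $\Theta_0$.

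(a) Write $\hat\theta_{si}-\theta_{si}^*=\ell_{si}^TA_s\epsilon+\ell_{si}^Tr_s$. The second term is uniformly $o_p(1)$, since $E\sum_sh_s\|r_s\|^2\to0$ by Lemma 1.

The vector $A_s\ell_{si}$ has squared norm $O(h_1)$ and entries $O(h_1)$. By Bernstein's inequality, the first term exceeds a fixed $\eta>0$ in absolute value with probability at most $2e^{-c_\eta/h_1}$. Since $h_s\ge1/n$, the assumptions imply $S=o(n^2)$. A union bound over $i$ and $s$ completes the proof.

(b) Let $n_s\ge n_1$ be the number of rows on which the covariates of model $s$ are observed. Here $S\le K+1$ and $\sum_sk_s=2K$. Standard sub-Gaussian bounds (Vershynin, 2018) show that, with probability tending to one,
$$\lambda_{\min}(X_s^TX_s)\ge c'n_s,\qquad\|\tilde x_{is}\|^2\le C'(k_s+\log n)\qquad\text{for all }i,s.$$
On this event $H=O(K\log n/n_1)\to0$ and $h_1\log n\to0$. Deleting one row reduces each $\lambda_{\min}$ by a factor of at worst $1-h_1$.

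The score $\Gamma_s=X_s^T\{y-b'(X_s\beta_s^\circ)\}$ satisfies $E\|\Gamma_s\|^2=O(n_sk_s)$. Summing over $s$ gives $\max_s\|\Gamma_s\|/n_s=O_p(\sqrt{K/n_1})$. Let $\beta_s^{-i}$ be the fit without row $i$. By strong convexity,
$$\max_{i,s}\|\beta_s^{-i}-\beta_s^\circ\|=O_p\Big(\sqrt{K/n_1}+\frac{\sqrt{K+\log n}\,\log n}{n_1}\Big)=o_p\{(\log n)^{-1/2}\}.$$
The vector $\tilde x_{is}$ is sub-Gaussian and independent of $\beta_s^{-i}$. A union bound therefore gives $\max_{i,s}|\tilde x_{is}^T(\beta_s^{-i}-\beta_s^\circ)|=o_p(1)$. Finally, (A.1) with $\theta=X_s\beta_s^{-i}$ gives, uniformly in $i$ and $s$,
$$|\hat\theta_{si}-\tilde x_{is}^T\beta_s^{-i}|\le\kappa h_s|y_i-b'(\tilde x_{is}^T\beta_s^{-i})|=o_p(1).$$

(c) Apply Lemma 2 with $a_s=\theta_s^*-\theta_0$ and $M_s=A_s$. With $d_s$ as in (A.5),
$$a(w)+A(w)\epsilon=d(w)-w_1\{v_1(y)-v_1(\mu)\}.$$
Outside an event of probability $\delta$, we have $\|v_1(y)-v_1(\mu)\|^2\le\gamma\kappa^2\|P_1\epsilon\|^2\lesssim\gamma k_1$. Thus $KL^*(w)\lesssim\|d(w)\|^2+\gamma|w|_k^2+S$. By (A.7), (A.9) and $\gamma\ge1$,
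$$\gamma^{-1}KL^*(w)+|w|_k^2\lesssim KL(w)+S\qquad(w\in\mathscr W).$$
Taking infima proves the claim. $\square$

### Proof of Proposition 2

Use (A.10) with $\tilde w$ in place of $\hat w$, so that $u=\tilde w-w^o$. The first-order condition for (3) bounds its right side by $\epsilon^T\hat\theta(u)+\phi\lambda_nK/2$. If $\tilde P$ projects onto the column space of $\tilde X$, then
$$\epsilon^T\hat\theta(u)\le\frac{t^2}{2\kappa}+\frac\kappa2\|\tilde P\epsilon\|^2,\qquad E\|\tilde P\epsilon\|^2\le\kappa^2K.\qquad\square$$

### Proof of Theorem 2

Let every response have mean $\mu_0=2+\sup_n\lambda_n/2$. Let $N$ run through powers of two, and put $k=\lfloor N^{3/5}\rfloor$. On the first $N$ rows, use a column of ones and $k$ other columns of a Hadamard matrix. Add one row in which the first covariate equals one and the others are missing. Then add $\lceil\log N\rceil$ rows in which everything is missing. Model 2 uses the first column, and model 3 uses the other $k$.

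All pseudo-true predictors take values in $\{0,\log\mu_0\}$, and $h_s=O(k/N)$. Proposition 1(a) gives (C.2) with $\Theta=[-1,1+\log\mu_0]$. The empty rows contribute a loss of order $\log N$ for every $w$, while model 2 has loss $O_p(1)$ on the other rows. Hence $KL_{\min}$ is of order $\log N$, and (C.3) holds.

For model 3, $f_3(\mu)=0$ and $A_3=P_3$. By Lemma 1,
$$\epsilon^T\hat\theta_3=\|P_3\epsilon\|^2+(P_3\epsilon)^Tr_3=\mu_0k+o_p(k).$$
The derivative of (3) at $\tilde w$ in the direction of model 3 is nonnegative. Therefore
$$\epsilon^T\hat\theta_3-\frac{\lambda_nk}2\le[b'\{\hat\theta(\tilde w)\}-\mu]^T\{\hat\theta_3-\hat\theta(\tilde w)\}+\epsilon^T\{\hat\theta(\tilde w)-\theta_0\}+\epsilon^T\theta_0.$$
The left side is at least $2k+o_p(k)$. With probability tending to one, the first two terms on the right total at most $C'\sqrt{N\,KL(\tilde w)}$. The third is $O_p(\sqrt N)=o_p(k)$. So $KL(\tilde w)\ge c'k^2/N\asymp N^{1/5}$ with probability tending to one. $\square$

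### Proof of Theorem 3

(a) We use Assouad's hypercube method. Put $K=S-1$. For $N$ a large power of two, take orthonormal vectors $g_1,\dots,g_K$ that are orthogonal to $\mathbf1$ and have entries $\pm N^{-1/2}$. On the first $N$ rows, let column $j$ be $\mathbf1+Kg_j$, and let $\theta_0=\mathbf1+\sum_j\pi_jg_j$. Here
$$(\pi_{2l-1},\pi_{2l})=(1+\eta_l/2,\ 1-\eta_l/2),\qquad\eta_l\in\{-1,1\},\quad l\le\lfloor K/2\rfloor,$$
and $\pi_K=1$ if $K$ is odd.

Add $5TS$ rows with zero covariates and $\theta_{0i}=1$, and declare column $j$ missing in the $j$th of them. Each column is then its own SSI group. The added rows contribute a constant $c_*\in[TS,2TS]$ to the loss. From now on, vectors refer to the first $N$ rows.

All leverages are $O(1/N)$. By (A.1), $\|\hat\theta_s-\mathbf1\|=O_p(1)$, so its entries are uniformly $O_p(N^{-1/2})$ and (C.2) holds. The score equation along any column of model $s$ gives $\mathbf1^T\{y-b'(\hat\theta_s)\}=O_p(1)$. Hence
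$$\mathbf1^T(\hat\theta_s-\theta_0)=\mathbf1^T\epsilon/b''(1)+O_p(1)$$
for every $s$. A Taylor expansion then shows that, uniformly in $w$,
$$KL(w)=c_*+\frac{(\mathbf1^T\epsilon)^2}{Nb''(1)}+b''(1)\sum_j\{g_j^T\hat\theta(w)-\pi_j\}^2+o_p(1).$$
The second term is free of $w$ and converges in law to $\chi_1^2$. The weights $\pi_j/K$ on the SSI models make the last sum $o_p(1)$.

Given $\bar w$, estimate $\eta_l$ by the sign of $g_{2l-1}^T\hat\theta(\bar w)-1$. Each error contributes at least $1/4$ to the last sum. Changing one sign moves $\theta_0$ by squared distance 2. As $b''\le1/4$, the two data laws have KL divergence at most $1/4$, and by Pinsker's inequality their total variation distance is below $1/2$.

For uniform random signs, each estimate is therefore wrong with probability at least $1/4$. It follows that at least one eighth of the estimates are wrong with probability at least $1/7$. Since $\lfloor K/2\rfloor\ge S/4$ and $\Pr(\chi_1^2>4)<1/14$, the claim holds for some deterministic choice of signs.

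(b) Put $N=\lfloor n/3\rfloor$ and $k=K-1$. We use the Gaussian form of the Euclidean section theorem for $\ell_1^N$ (Figiel, Lindenstrauss and Milman, 1977): if $k/N$ is below an absolute constant, then with probability tending to one the column space $V$ of an $N\times k$ standard Gaussian matrix satisfies
$$\|v\|_1\ge\tfrac12\sqrt N\,\|v\|\qquad(v\in V).$$
Since $K\ge\log n$, its leverages are also $O(k/N)$ with probability tending to one. Fix such a matrix, and form three blocks of rows.

* The first $N$ rows contain this matrix, with the last covariate equal to zero.
* In the next $N$ rows, the last covariate is one, the others are zero, and $\theta_{0i}=0$.
* The remaining rows have zero covariates and $\theta_{0i}=1$. In one of them the last covariate is missing.

Model 2 uses the first $k$ columns and model 3 the last. Then $H\asymp K/n$. The second block contributes $O_p(1)$ to the loss, uniformly in $w$, and the third contributes a constant of order $n$.

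On the first block let $\mu_i=1/2+\rho\eta_i$, where the $\eta_i$ are independent uniform signs and $\rho\in\{0,1/4\}$. For both values of $\rho$, these responses are marginally i.i.d. Bernoulli$(1/2)$. Thus $\bar w$ has the same marginal law in both cases.

Models 1 and 2 have the same fit $\hat v$ on the first block, so the average there is $a\hat v$ with $a=w_1+w_2$. Put $o=y-\mathbf1/2$ on this block, and let $P$ project onto $V$. The fit minimizes
$$\ell(v)=\sum_i\log\cosh(v_i/2)-o^Tv,\qquad v\in V.$$
Since $\|Po\|^2=k/4+o_p(k)$, the following bounds hold with probability tending to one.

For $0\le\tau\le1/2$,
$$\tau|x|-4\tau^2\le\log\cosh(x/2)\le x^2/8.$$
Taking $\tau=4\sqrt{k/N}$ gives $\ell(v)\ge\sqrt k\|v\|-64k$. Hence $\hat v$ exists and $\|\hat v\|\le64\sqrt k$. Also,
$$\Gamma:=o^T\hat v\ge-\ell(\hat v)\ge-\ell(4Po)\ge2\|Po\|^2\ge k/3.$$
Let $G(a)=\sum_i\log\cosh(a\hat v_i/2)$. The function $G(a)/a^2$ is nonincreasing for $a>0$, and $G'(1)=\Gamma$. Thus $G(1)\ge\Gamma/2$, and
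$$ka^2/6\le G(a)\le512ka^2\qquad(0\le a\le1).$$

Given $y$, the signs are independent and $E(\rho\eta_i\mid y)=4\rho^2o_i$. Consequently, uniformly in $w$ and up to a term free of $w$,
$$KL(w)/2=G(a)-4\rho^2a\Gamma+O_p(\sqrt k).$$
Put $a_0=1/(24\cdot512)$, so that $G(a_0)-a_0\Gamma/4\le-a_0\Gamma/8$. Let $\bar a=\bar w_1+\bar w_2$. For an absolute $c'>0$:

* If $\bar a\le a_0/4$ and $\rho=1/4$, the rule loses at least $c'k$ relative to $a=a_0$.
* If $\bar a>a_0/4$ and $\rho=0$, it loses at least $c'k$ relative to $a=0$.

One of the two events for $\bar a$ has probability at least $1/2$ under the common marginal law. Choose the corresponding $\rho$. In both cases $KL_{\min}\asymp n$, which gives (C.3) and the asserted inequality on average over the signs. Some deterministic sign vector does at least as well as the average.

If $K\log n=o(n)$, apply Proposition 1(b) to the first block with its marginal Bernoulli$(1/2)$ responses, and Proposition 1(a) to the second. The Gaussian matrix can then be fixed so that $\Pr(\mathcal E)\to1$ marginally. Discarding a vanishing fraction of sign vectors before the final choice gives (C.2). $\square$
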